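# Evolvability of Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many regulatory mechanisms weigh a large number of activating and inhibiting signals, and respond when the total passes a threshold. Valiant's theory of evolvability asks which mechanisms can be reached by mutation and selection with polynomial resources. Its original positive result is that monotone conjunctions and disjunctions are evolvable over the uniform distribution for their natural representations. We prove the same for the class of all linear threshold functions, with no condition on weights or margins. Every variant generated is itself a threshold function, performance is the original correlation measure, and the starting point is arbitrary. For any fixed $\delta>0$ we can also ensure that performance never falls more than $\delta$ below an earlier value. Without this last guarantee the result holds over every efficiently samplable distribution.

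## 1 Introduction

We consider whether a mechanism that takes a weighted vote of its inputs can evolve through variants that are all mechanisms of the same kind. Valiant [1] defined a model in which this question is precise, and answered it for the two simplest votes. His Theorem 5.1 states that monotone conjunctions and disjunctions are evolvable over the uniform distribution for their natural representations.

General threshold functions present new difficulties. Their weights may need to be exponentially large. Performance is a step function of the weights, and is not concave. A variant that is much worse than its parent is eliminated without revealing how much worse it was.

This paper shows that, nevertheless, all linear threshold functions are evolvable over the uniform distribution for their natural representation, the vector of weights. The class includes conjunctions, disjunctions, decision lists and weighted majorities. The temporary losses in performance can be held below any fixed $\delta>0$. They can be held below the error parameter $\varepsilon$ if initialization is allowed. If such losses are not restricted, the uniform distribution can be replaced by any distribution that the mutation process can sample.

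The proof has three parts. First, any threshold function on the uniform cube has polynomially many nearby threshold functions that together expose almost all of its errors. Second, once errors are exposed, the performances of nearby threshold functions yield a cutting plane for the ideal weights. Third, selection with one fixed tolerance can measure these performances. The intermediate results are kept in the low-order digits of the threshold. Thus the representation class is the natural one, but our mutations exploit its redundancy and are much more elaborate than Valiant's.

Earlier work has extended Valiant's theorem in several directions. Diochnos and Turán [2] simplified the analysis. Negated variables were handled by Jacobson and by Kanade, Valiant and Vaughan (see [3]), and identically biased variables by Diochnos [4]. Feldman [5] showed that over a fixed distribution every class learnable from statistical queries is evolvable, and this covers threshold functions [6, 7]. His hypotheses are randomized combinations of the queries of a learning algorithm, rather than threshold functions. The same is true of the nearly monotone version of his construction in [3]. Michael [8] evolved decision lists, and Feldman [9] threshold functions of large margin, using real-valued hypotheses and nonlinear losses.

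The closest result is that of Kanade, Valiant and Vaughan [3]. They evolve halfspaces through the origin in their natural representation, over spherically symmetric and product normal distributions on $\mathbb R^n$. We know of no earlier such theorem for the Boolean cube, where the case of majorities has recently been studied by simulation [10].

We borrow several ideas. Redundant representations appear in [1]. Recording a computation in the genome, and steering it by unequal mutation probabilities, is due to Feldman [5]. Repeated restarting is used in [3]. Learning from the errors of proposed hypotheses was introduced in [11]. Estimating a gradient from values on a sphere is a standard device [12], and cutting planes are combined with statistical queries in [13]. The first part of our proof rests on the robust form of Chow's theorem [14, 15].

## 2 Threshold Functions

Let $X_n=\{-1,1\}^n$, and let $U$ be the uniform distribution on it. We append to each point a coordinate $x_0=1$, and write $d=n+1$ and $e_0=(1,0,\dots,0)$. A vector $w\in\mathbb R^d$ represents the *threshold function* $h_w$, which is $+1$ if $w\cdot x\ge0$ and $-1$ otherwise. Norms are Euclidean unless marked.

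We call $w$ *strict* if $w\cdot x\ne0$ for all $x\in X_n$. A rational vector with common denominator $Q$ is made strict, without changing its function, by adding $e_0/(2Q)$.

**Definition 2.1** *For an ideal function $f$ and a distribution $D$, let*
$$\mathrm{err}(w)=\Pr[h_w\ne f],\qquad \mathrm{dist}(w,q)=\Pr[h_w\ne h_q],\qquad \mathrm{dam}(w,q)=\Pr[h_w=f\ne h_q].$$
*The* performance *of $w$ is* $\mathrm{Perf}(w)=\mathbb E[fh_w]=1-2\,\mathrm{err}(w)$.

The quantity $\mathrm{dam}(w,q)$ is the damage done in passing from $w$ to $q$. Every point whose value changes is either damaged or repaired, so
$$\mathrm{err}(q)-\mathrm{err}(w)=2\,\mathrm{dam}(w,q)-\mathrm{dist}(w,q).\tag{1}$$

**Fact 2.1** ([16, 17]) *If a labelled subset of $X_n$ is consistent with a threshold function, then linear programming finds in polynomial time a consistent strict integer vector with entries of magnitude $2^{O(n\log n)}$.*

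We call strict integer vectors obeying this bound *short*. There are $2^{O(n^2\log n)}$ of them, and they represent all threshold functions.

Let $w$ and $q$ be strict. Along the segment $(1-\lambda)w+\lambda q$, $0\le\lambda\le1$, the value at $x$ changes once if $h_w(x)\neq h_q(x)$, and otherwise never. Distances therefore add along the segment. We call the segment *simple* if no two points change at the same $\lambda$.

**Proposition 2.1** *The segment between strict rational vectors $w,q$ can be made simple in polynomial time, by an arbitrarily small perturbation of $q$ that preserves $h_q$.*

**Proof** Scaling $w$ does not affect simplicity, so assume that $w$ is integral. Distinct points $x,x'$ change together only if $q\cdot y=0$, where $y=(w\cdot x)x'-(w\cdot x')x$. This is a nonzero integer vector with entries of magnitude less than $N=2\|w\|_1+1$. Hence it is not orthogonal to $(1,N,\dots,N^n)$. Add to $q$ a positive multiple of the latter vector, small enough that all nonzero values $q\cdot x$ and $q\cdot y$ keep their signs. Polynomially many digits suffice. ■

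Each randomized subroutine below can be given failure probability $\varphi$ at a cost polynomial in $\log(1/\varphi)$. We describe its behavior when it does not fail.

**Proposition 2.2** *Let $D=U$ and $\gamma\ge2^{2-n}$. On a simple rational segment there is a grid of strict vectors of polynomial length, including both ends, with the following property. Given two grid positions, one can, in time polynomial in the input length and $1/\gamma$, either certify that their distance is at most $2\gamma$, or find a position strictly between them whose distance from the first lies in $[\gamma,2\gamma]$.*

**Proof** The values of $\lambda$ at which changes occur are distinct rationals of polynomial length. Take as the grid the two ends and the odd multiples of $2^{-m}$. For a large enough polynomial $m$ all these positions are strict, and adjacent ones differ on at most one point.

Estimate distances from the first position to within $\gamma/8$ by sampling. If the estimate for the second is at most $15\gamma/8$, stop. Otherwise bisect, maintaining one position with estimate below $9\gamma/8$ and one with estimate above $15\gamma/8$. Their true distances differ by more than $\gamma/2>2^{-n}$, so they are never adjacent. The bisection therefore meets an estimate in $[9\gamma/8,15\gamma/8]$. ■

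## 3 Definition of Evolvability

We use the model of [1], with the additive tolerance used in its proofs. The *natural representation* $R_n$ consists of the integer vectors with entries in $[-2^{\ell(n)},2^{\ell(n)})$, where $\ell$ is any sufficiently large polynomial. It does not depend on $\varepsilon$.

**Definition 3.1** *A* mutation algorithm *takes $n$, $\varepsilon$ and $r\in R_n$. In randomized time polynomial in $n$ and $1/\varepsilon$ it outputs a set $\mathrm{Neigh}(r)\subseteq R_n$ containing $r$, and assigns each member a probability that is at least inverse polynomial.*

**Definition 3.2** *In an* evolution step *with sample size $s$ and tolerance $t$, each $r'\in\mathrm{Neigh}(r)$ receives a score $v(r')$, the mean of $fh_{r'}$ over $s$ fresh points from $D$. It is* beneficial *if $v(r')\ge v(r)+t$, and otherwise* neutral *if $v(r')\ge v(r)-t$. The survivor is drawn from the beneficial members, or from the neutral members if none is beneficial, in proportion to the assigned probabilities.*

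**Definition 3.3** *A class is* evolvable by $R$ over $D$ *if there are a mutation algorithm and polynomially bounded functions $s$, $1/t$ and $g$ of $n$ and $1/\varepsilon$ such that, for every $f$ in the class and every $r_0\in R_n$, the successive survivors satisfy $\mathrm{Perf}(r_g)>1-\varepsilon$ with probability greater than $1-\varepsilon$. The evolution has* setback $\delta$ *if this event can be taken to include*
$$\mathrm{Perf}(r_j)\ge\mathrm{Perf}(r_i)-\delta\qquad\text{for all }0\le i\le j\le g.$$

Neither $s$ nor $t$ depends on the current representation. In evolution *with initialization*, $r_0$ is fixed. Setback $\varepsilon$ implies quasi-monotonicity in the sense of [3], which makes the requirement only for $i=0$. We assume throughout that $\varepsilon\le1/2$.

## 4 Limits to Evolvability

Two strengthenings of our results are impossible. The first would be to use one mutation algorithm for all distributions.

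**Fact 4.1** (Feldman [5]) *Threshold functions are not evolvable distribution-independently by any representation.*

The second would be to gain an inverse polynomial amount in every generation, as is possible over spherically symmetric distributions [3].

**Proposition 4.1** *Let $k=\lceil\log_2n\rceil$, let $b$ be a constant, and let $H$ be a set of at most $n^b$ Boolean functions. For all but a fraction $n^{-\Omega(\log n)}$ of the monotone conjunctions $f$ of $k$ variables, no member of $H$ outperforms the constant $-1$ over $U$ by $n^{-b}$ or more.*

**Proof** Say that $h$ serves $f$ if $\mathbb E[(h+1)f]\ge n^{-b}$. Suppose that $h$ serves $f_1,\dots,f_M$, each of which has at least $k/2$ variables absent from its predecessors. Summing gives $\Pr[\sum_j f_j>0]\ge n^{-b}/2$. But any $\lceil M/2\rceil$ of the $f_j$ involve at least $Mk/4$ variables, so this probability is at most $2^Mn^{-M/4}$. For a suitable constant $M$ and large $n$ this is a contradiction.

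A maximal such sequence therefore has fewer than $M$ members. Every conjunction served by $h$ then has more than $k/2$ of its variables in one fixed set of size at most $Mk$. The fraction of such conjunctions is at most $2^k(Mk/n)^{k/2}$. Now sum over $H$. ■

The constant $-1$ belongs to $R_n$, and for these ideal functions its performance is below $1-1/n$. Generations without significant gain are therefore unavoidable.

## 5 Provably Evolvable Threshold Structures

We use Hoeffding's bound, including its form for martingale differences [18], and three further facts. We take $d\ge3$, since $n=1$ will be covered by the cases that we treat exhaustively.

**Fact 5.1** *If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $y$ is a unit vector, then $\xi\cdot y$ is symmetric, has second moment $1/d$, and has density at most $d$.*

**Fact 5.2** (Shallow-cut ellipsoid method; [17], Section 3.3) *Let $K\subset\mathbb R^d$ be a convex body of volume at least $2^{-\mathrm{poly}(d)}$ inside a given ball of radius $2^{\mathrm{poly}(d)}$. There is a polynomial time method that maintains an ellipsoid $\{c+A\zeta:\|\zeta\|\le1\}\supseteq K$, with $c$ and $AA^T$ rational and of length $\mathrm{poly}(d)$. In each round it accepts any rational $\Gamma\neq0$ such that*
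$$\Gamma\cdot w'\ge\Gamma\cdot c-\|A^T\Gamma\|/(d+1)\qquad\text{for all }w'\in K,$$
*and updates the ellipsoid. There can be at most $\mathrm{poly}(d)$ such rounds.*

**Fact 5.3** ([14]; [15], Theorem 7) *For every $\eta>0$ there is a $\chi>0$, independent of $n$, such that for every threshold function $h$ and every $F:X_n\to[-1,1]$, if $\|\mathbb E_U[(h-F)x]\|\le\chi$ then $\mathbb E_U|h-F|\le\eta/2$.*

**Theorem 5.1** *Linear threshold functions are evolvable over the uniform distribution for their natural representation. For every fixed $\delta>0$ this can be achieved with setback $\delta$.*

**Proof** Claims 5.1 to 5.3 give a search procedure that consults only the performances of nearby threshold functions. We then realize the procedure by mutation and selection. For later use we allow an arbitrary $D$ where possible.

Let $w^*$ be a short vector for $f$, and let $K$ be the ball of radius $1/(2d)$ about it. Every $w'\in K$ satisfies $f(x)\,w'\cdot x>0$ for all $x$. Let $\{c+A\zeta:\|\zeta\|\le1\}$ be an ellipsoid containing $K$, and write $|x|_A=\|A^Tx\|$. The containment implies $\|A^{-1}\|\le2d$.

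The first claim turns damage into a cutting plane. It perturbs the vectors on a path by amounts that shrink toward the end of the path. This keeps the perturbed functions from straying past that end.

**Claim 5.1** *Let $p$, $u$ and $p+u$ be strict, with $\|A^{-1}(u-c)\|\le1/(2d)$. Let $\alpha,\kappa>0$ and $L\ge1$, and put*
$$\beta=\frac{\alpha}{100d^2L},\qquad W=\{x:h_p(x)\ne h_{p+u}(x)\},\qquad S=\{x:|u\cdot x|<\kappa|x|_A\}.$$
*Suppose that*

*(i) $\mathrm{dam}(p,p+u)\ge\alpha$,*

*(ii) $\Pr[S]\le\beta$, and*

*(iii) $e^{1-L}\le|(p+u)\cdot x|/|p\cdot x|\le e^L$ for all $x$.*

*Choose $\ln\mu$ uniformly in $[-L,L]$ and $\xi$ uniformly on the unit sphere, independently, and let*
$$q=(1+\mu)p+u+\frac{\kappa\mu}{1+\mu}A\xi,\qquad G=-\mathbb E[\xi\,\mathrm{dam}(p,q)].$$
*Then (a) $h_q=h_p$ outside $W\cup S$, and (b) $G\cdot\zeta\ge5\kappa\beta$ whenever $u+A\zeta\in K$.*

To verify this, associate with each $x$ the quantities
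$$a=\frac{|p\cdot x|}{|x|_A},\qquad b=\frac{h_p(x)\,u\cdot x}{|x|_A},\qquad y=\frac{h_p(x)A^Tx}{|x|_A}.$$
Then $a>0$, $\|y\|=1$, and $x\in W$ exactly when $a+b<0$. Also
$$\frac{h_p(x)\,q\cdot x}{|x|_A}=(1+\mu)a+b+\frac{\kappa\mu}{1+\mu}\,\xi\cdot y.\tag{2}$$

(a) Let $x\notin W\cup S$. If $b\ge\kappa$ then (2) is positive. Otherwise $a>-b\ge\kappa$, and (2) exceeds $\mu a-\kappa\mu>0$.

(b) Put $\theta=((1+\mu)a+b)(1+\mu)/(\kappa\mu)$. Apart from a null event, $h_q(x)\ne h_p(x)$ exactly when $\xi\cdot y<-\theta$. By spherical symmetry,
$$\mathbb E_\xi[\xi\,\mathbf 1(\xi\cdot y<-\theta)]=-\psi(\theta)y,\qquad\text{where }\psi(\theta)=\mathbb E[\xi_1\mathbf 1(\xi_1>|\theta|)].$$
We have $0\le\psi\le1$, and $\psi(\theta)=0$ for $|\theta|\ge1$. For $|\theta|\le1/d$, Fact 5.1 gives
$$\psi(\theta)\ge\tfrac12\mathbb E[\xi_1^2\mathbf 1(|\xi_1|>|\theta|)]\ge\tfrac12(1/d-\theta^2)\ge1/(4d).$$

Writing $\Psi(x)=\mathbb E_\mu\psi(\theta)$, we obtain $G=\mathbb E_x[\mathbf 1(h_p=f)\,\Psi\,y]$. Now let $u+A\zeta\in K$, so that $\|\zeta\|\le2$. Wherever $h_p=f$ we have $b+\zeta\cdot y>0$. Hence
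$$G\cdot\zeta\ge\mathbb E_x[\mathbf 1(h_p=f)\,\Psi\cdot(-b)].\tag{3}$$
Points with $b\ge\kappa$ have $\theta>1$ and contribute nothing to (3). Points of $S$ contribute at least $-\kappa\beta$ in total. All other points contribute nonnegatively.

Consider the points of $W\setminus S$ at which $h_p=f$. They have probability at least $\alpha-\beta$, and satisfy $b\le-\kappa$. For such a point let
$$\mu^*=|b|/a-1=|(p+u)\cdot x|/|p\cdot x|.$$
For $\mu\le\mu^*$ we have $(1+\mu)a\le|b|$, and so
$$|\theta|=\frac{a(\mu^*-\mu)(1+\mu)}{\kappa\mu}\le\frac{|b|}{\kappa}\Big(\frac{\mu^*}{\mu}-1\Big).$$
Thus $|\theta|\le1/d$ when $\ln\mu$ lies in the interval of length $\ln(1+\kappa/(d|b|))$ that ends at $\ln\mu^*$. This length is between $\kappa/(2d|b|)$ and $1$, so by (iii) the interval lies in $[-L,L]$. It follows that $\Psi|b|\ge\kappa/(16d^2L)$. Substituting in (3),
$$G\cdot\zeta\ge\frac{\kappa(\alpha-\beta)}{16d^2L}-\kappa\beta\ge5\kappa\beta.$$
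This proves Claim 5.1.

The second claim supplies the vectors $p$ that expose the errors of $u$. We call them *probes*. They are found without reference to $f$.

**Claim 5.2** *Let $D=U$. For every $\eta>0$ there is a constant $C$ such that, if $k=\lceil C\log(1/\varepsilon)\rceil\le n$, then from any rational $u$ one can compute in polynomial time vectors $p_z$, for $z\in\{-1,1\}^k$, with*
$$\mathrm{dist}(p_z,u)\le2\eta\quad\text{for all }z,\qquad\sum_z\mathrm{dam}(p_z,u)\ge\mathrm{err}(u)-\varepsilon/16.$$

To verify this we first approximate $h=h_u$ by a vector of bounded norm. The method is a form of the reconstruction algorithm of [15]. The existence of such a vector is also stated in Lemma 2.4 of [19].

Let $[a]$ denote $a$ truncated to $[-1,1]$, and define
$$\Phi(w)=\mathbb E\int_{h(x)\,w\cdot x}^{\infty}(1-[a])\,da.$$
Then $\Phi\ge0$, $\Phi(0)=1/2$, and $-\nabla\Phi(w)=\mathbb E[(h-[w\cdot x])x]$. Since truncation is 1-Lipschitz and $\mathbb E[xx^T]=I$,
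$$\Phi(w+\Delta)\le\Phi(w)+\nabla\Phi(w)\cdot\Delta+\|\Delta\|^2/2.$$

Take $\chi$ from Fact 5.3. Starting at $w=0$, compute by sampling an estimate $\Delta$ within $\chi/8$ of $-\nabla\Phi(w)$. Stop if $\|\Delta\|\le\chi/2$. Otherwise add $\Delta$ to $w$ and repeat. Each addition lowers $\Phi$ by at least $\|\Delta\|^2/4\ge\chi\|\Delta\|/8$. So we stop after at most $8/\chi^2$ additions, at a vector $\tilde u$ with $\|\tilde u\|\le4/\chi$ and $\|\nabla\Phi(\tilde u)\|\le\chi$. By Fact 5.3 and Markov's inequality,
$$\Pr[h(x)\,\tilde u\cdot x\le1/2]\le\eta.$$

Place $z$ in coordinates $1,\dots,k$, with zeros elsewhere, and let $p_z=\tilde u+\sigma z$. Here $\sigma>0$ is a rational with $\eta/(16k)\le\sigma^2\le\eta/(4k)$. Chebyshev's inequality gives $\Pr[|\sigma z\cdot x|\ge1/2]\le\eta$, and hence $\mathrm{dist}(p_z,u)\le2\eta$.

By Hoeffding's bound, except on a set of probability $\varepsilon/16$,
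$$|\tilde u\cdot x|\le B:=(4/\chi)\big(1+\sqrt{2\ln(32/\varepsilon)}\big).$$
Choose $C$ so that $k>16B^2/\eta$, which gives $\sigma k>B$. For $x$ outside the exceptional set, the choice $z=f(x)(x_1,\dots,x_k)$ then gives $h_{p_z}(x)=f(x)$. Every error of $u$ outside that set is therefore counted in some $\mathrm{dam}(p_z,u)$. This proves Claim 5.2.

Now fix a short vector $w$, the *anchor*. A *comparison* at $q$ returns $\mathrm{err}(q)-\mathrm{err}(w)$ to within $\tau$. By (1), any damage can be estimated from two comparisons and unlabelled points.

**Claim 5.3** *There is a polynomial time procedure that uses unlabelled points and comparisons of inverse polynomial accuracy $\tau$, retains $\mathrm{poly}(n,\log(1/\varepsilon))$ bits between comparisons, and has the following two versions.*

*(a) For any $D$, it outputs a vector of error at most $\varepsilon/8$.*

*(b) Let $D=U$, let $\eta$ and $k$ be as in Claim 5.2, and suppose that $\varepsilon\le\eta$ and $2^{-n}\le\min(\eta/4,2^{-k})$. Then the output has error at most $\max(\varepsilon/8,\ \mathrm{err}(w)-\eta/4)$. The output and all vectors compared are within distance $5\eta$ of $w$.*

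In version (b) the probes of $u$ are those of Claim 5.2, made strict. In version (a) they are $e_0$ and $-e_0$, whose damages sum to $\mathrm{err}(u)$, and we put $k=1$. Let $\alpha=\varepsilon2^{-k}/48$. In both versions,
$$\text{if }\mathrm{dam}(p,u)<3\alpha\text{ for every probe }p,\text{ then }\mathrm{err}(u)\le\varepsilon/8.\tag{4}$$

Take $\beta$ as in Claim 5.1 and $\kappa=\beta/(64d^2)$. The vectors $p$ and $u$ below have length polynomial in $n$, $\log(1/\varepsilon)$ and $\log L$. We may therefore fix $L=\mathrm{poly}(n,\log(1/\varepsilon))$ so that (iii) always holds. Run the method of Fact 5.2 on $K$, with each round as follows.

1. Let $u$ be $c+A\xi_0/(4d)$ for a uniformly random unit vector $\xi_0$. Move it by at most $\kappa/(2d)$ so that it is rational and strict, and the segment from $w$ to $u$ is simple. This changes $A^{-1}u$ by at most $\kappa$, so $\|A^{-1}(u-c)\|\le1/(2d)$. A fixed $x$ lies in $S$ only if the projection of $\xi_0$ on the direction of $A^Tx$ falls in a fixed interval of length $16d\kappa$. This has probability at most $16d^2\kappa=\beta/4$, so $\Pr[S]\le\beta/2$ for at least half the choices of $\xi_0$. Redraw until an estimate of $\Pr[S]$, accurate to $\beta/4$, is at most $3\beta/4$. Then (ii) holds.

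2. (Version (b) only.) Apply Proposition 2.2 to $w$ and $u$ with $\gamma=\eta$. If it certifies $\mathrm{dist}(w,u)\le2\eta$, go to step 3. Otherwise it gives $q_0=(1-\lambda)w+\lambda u$ at distance between $\eta$ and $2\eta$ from $w$. Estimate $\mathrm{dam}(w,q_0)$ to within $\alpha\le\eta/8$. If the estimate is at most $\eta/4$, output $q_0$; by (1) its error is at most $\mathrm{err}(w)-\eta/4$. If not, (i) holds for $p=(1-\lambda)w/\lambda$, and we go to step 4.

3. Estimate $\mathrm{dam}(p,u)$ to within $\alpha$ for each probe $p$ of $u$. If all the estimates are below $2\alpha$, output $u$, as justified by (4). Otherwise take a probe whose estimate is at least $2\alpha$, and scale it down so that $|p\cdot x|<|u\cdot x|$ for all $x$. Then $h_{p+u}=h_u$, and (i) holds.

4. Estimate $G$ to within $\kappa\beta$ by averaging over polynomially many pairs $(\mu,\xi)$. Compute a rational $\Gamma$ with $\|A^T\Gamma-G\|\le2\kappa\beta$. For $w'=u+A\zeta\in K$, Claim 5.1(b) gives $\Gamma\cdot(w'-u)\ge5\kappa\beta-4\kappa\beta>0$. So $\Gamma\ne0$ and $\Gamma\cdot w'\ge\Gamma\cdot c-\|A^T\Gamma\|/(2d)$. Pass $\Gamma$ to the ellipsoid method.

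The vectors $q$ in step 4 must be rounded. The coefficient of $\xi\cdot y$ in (2) is at least $\kappa e^{-L}/2$, and $|x|_A\ge1/(2d)$. By Fact 5.1 and a union bound over $X_n$, polynomially many digits preserve $h_q$ except with exponentially small probability.

By Fact 5.2 an output is produced within $\mathrm{poly}(n)$ rounds. The procedure retains only the ellipsoid and a bounded number of vectors, counters and running sums, since the probes can be generated one at a time from $\tilde u$.

It remains to check the distances in version (b), using Claim 5.1(a). If step 4 is reached from step 2, each $q$ is within $2\eta+\beta$ of $w$. If it is reached from step 3, each $q$ agrees with $h_u$ outside $W\cup S$. Then $q$, like each probe, is within $2\eta+\beta$ of $u$, and so within $4\eta+\beta\le5\eta$ of $w$. This proves Claim 5.3.

We now construct the evolution. Fix a positive rational $\eta\le\min(\delta,1)/50$, and replace $\varepsilon$ by $\min(\varepsilon,\eta)$. Let $\tau\le\varepsilon2^{-k}$ be an accuracy sufficient for Claim 5.3(b), and put $\omega=\tau^2/72$.

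*First suppose that $2^{-n}>\omega/16$.* Then $2^n$ is polynomially bounded. Let $\mathrm{Neigh}(r)$ contain, with equal probabilities, $r$ and a short vector for each threshold function that differs from $h_r$ at exactly one point. Fact 2.1 finds these. Take $t=\omega/16$, and take $s$ so large that, except with probability $\varepsilon/2$, all differences of scores are accurate to within $t$.

A neighbor that repairs a point is then beneficial, and one that damages a point is eliminated. If $h_r\ne f$, a repairing neighbor is given by the first change on a simple segment from a strict vector for $h_r$ to one for $f$. So $f$ is reached within $2^n$ generations and is retained, with no setback.

*Now suppose that $2^{-n}\le\omega/16$.* The conditions of Claim 5.3(b) hold, and $\log_2(1/\varepsilon)\le n$. Take $t=\tau/3$, so that $\omega=t^2/8$. We shall choose $s$ so that all differences of scores are accurate to within $\omega$.

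For an integer vector $q$ and an integer $0\le\rho<2^\Lambda$, the vector $2^\Lambda q+\rho e_0$ represents $h_q$. We call $\rho$ its *record*. The record will hold the anchor, a clock, and the state of the computation. A polynomial $\Lambda(n)$ suffices for this. We take $\ell(n)$ large enough that all the vectors we need, scaled to be integral, can be so encoded in $R_n$. A member of $R_n$ is *active* if it has this form with $\rho\ne0$, and is otherwise *resting*.

A *trial* of $q$ is a generation in which $\mathrm{Neigh}(r)=\{r,r',r''\}$, with probabilities proportional to $\nu^2,\nu,1$ for a small $\nu$. Here $r'$ represents $h_r$ and $r''$ represents $h_q$. Each of these two carries the updated record, including a bit that says which of them it is. The variant $r'$ is neutral. So, except with probability $2\nu$, the survivor is $r''$ if $v(r'')\ge v(r)-t$, and is $r'$ otherwise. We say that the trial is *accepted* or *refused*, respectively. Thus
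$$\begin{aligned}\text{accepted}&\ \Rightarrow\ \mathrm{Perf}(q)-\mathrm{Perf}(r)\ge-t-\omega,\\ \text{refused}&\ \Rightarrow\ \mathrm{Perf}(q)-\mathrm{Perf}(r)<-t+\omega.\end{aligned}\tag{5}$$

In particular, a trial at distance at most $\omega/2$ is accepted. Using Proposition 2.2 with $\gamma=\omega/4$, the organism can therefore *walk* between any two grid positions of a simple segment in $O(1/\omega)$ generations.

**Claim 5.4** *Starting and ending at $h_w$, polynomially many trials suffice to make a comparison at $q$. Every function tried is within $\mathrm{dist}(w,q)$ of $w$.*

To verify this, make $q$ strict and the segment from $w$ to $q$ simple. Generate, one at a time, $O(1/\omega)$ positions $w=q_0,q_1,\dots,q_m=q$ with consecutive distances at most $\omega/2$. Write $P_j=\mathrm{Perf}(q_j)$, so that $|P_j-P_{j-1}|\le\omega$.

We keep a total and a base index $i$, both initially zero. Before $j$ is processed, the organism is at $q_i$ and $|P_{j-1}-P_i|\le t+\omega$. To process $j$, try $q_j$, and if this is accepted, try $q_i$. By (5) there are three cases.

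- The first trial is refused. Then $P_j-P_i$ is within $2\omega$ of $-t$. Subtract $t$ from the total, walk to $q_j$, and make $j$ the base.
- The second trial is refused. Then $P_j-P_i$ is within $2\omega$ of $t$. Add $t$ to the total and make $j$ the base.
- Both are accepted. Then $|P_j-P_i|\le t+\omega$, and the base is unchanged.

Performance has total variation at most 2 along the segment, so the base changes at most $2/(t-\omega)\le4/t$ times. The final total thus differs from $P_m-P_0$ by at most $8\omega/t+t+\omega\le\tau$. Multiply it by $-1/2$ and walk back to $w$. Only a bounded number of positions need be stored at once. This proves Claim 5.4.

A resting $r$ has $\mathrm{Neigh}(r)=\{r\}$, except that with a small probability $\pi$ the mutation algorithm begins a *run*. It labels a polynomial sample by $h_r$ and finds a consistent short vector $w$. By a union bound over short vectors, $\mathrm{dist}(w,r)\le\omega/2$. The organism moves to $w$, executes Claim 5.3(b) with anchor $w$ by means of Claim 5.4, walks to the output, and erases its record. The first and last of these moves are trials with $r'$ omitted, and both are accepted. Let $T$ be a polynomial bound on the length of a run.

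The initial representation may be active with a meaningless record. We therefore impose the following rules on all active representations.

- The recorded anchor is never altered, and the clock advances in each trial.
- Before each trial, the distances from the anchor to the current and proposed functions are estimated to within $\eta$.
- The record is erased if either estimate exceeds $6\eta$, if the record is malformed, or if the clock, computation time or storage would exceed its bound.

These rules do not interrupt a properly begun run. They force any initial activity to end within $T$ generations. During that activity either the function never changes or all the functions are within $7\eta$ of one anchor, so their errors differ by at most $14\eta$.

Let $E_0,E_1,\dots$ be the errors in successive periods of rest. By Claim 5.3(b),
$$E_{j+1}\le\max(\varepsilon/8,\ E_j+\omega/2-\eta/4)\le\max(\varepsilon/8,\ E_j-\eta/8).$$
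Hence $E_j\le\varepsilon/8$ for all $j\ge J=\lceil8/\eta\rceil$, and no later resting error exceeds an earlier one by more than $\varepsilon/8$. During the run that starts from $E_j$ the error stays within $6\eta$ of $E_j$. So between any two generations the error rises by at most $14\eta+6\eta+\varepsilon/8\le21\eta$. The setback is at most $42\eta\le\delta$.

Finally, take $\pi=\varepsilon/(8T)$ and a polynomial $g\ge16J/(\pi\varepsilon)$. The time needed to complete $J$ runs is at most $(J+1)T$ plus $J$ geometric waiting times, a quantity with expectation at most $2J/\pi$. It exceeds $g$ with probability at most $\varepsilon/8$. A run begins in the last $T$ generations with probability at most $\varepsilon/8$.

Take $\nu=\varepsilon/(16g)$, $s=O(\omega^{-2}\log(g/\varepsilon))$, and a small enough inverse polynomial $\varphi$. Then exceptional selections, inaccurate scores and failed subroutines each have total probability at most $\varepsilon/8$. These choices are consistent, because $T$ depends on $\varphi$ only through $\log(1/\varphi)$. With probability at least $1-5\varepsilon/8$, therefore, the setback bound holds and $r_g$ is resting with error at most $\varepsilon/8$. ■

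The degree of the polynomials depends on $\delta$, through the number of probes. Either of two relaxations allows $\delta$ to be reduced to $\varepsilon$.

**Proposition 5.1** *Threshold functions are evolvable with initialization over $U$, for their natural representation, with setback $\varepsilon$.*

**Proof** Start at $w=-e_0$, and let $k'=\lceil\log_2(8/\varepsilon)\rceil$. For a vector $q$ and $z\in\{-1,1\}^{k'}$, put $q_z=q+M(z-k'e_0)$, where $M>\|q\|_1$. This agrees with $h_q$ where $(x_1,\dots,x_{k'})=z$, and is $-1$ elsewhere. Hence $\mathrm{dist}(q_z,w)\le\varepsilon/8$, and
$$\mathrm{err}(q)-\mathrm{err}(w)=\sum_z\big(\mathrm{err}(q_z)-\mathrm{err}(w)\big).$$
So Claim 5.3(a) can be executed with comparisons only at vectors $q_z$, with $\tau$ divided by $2^{k'}$.

Define $\omega$ from this accuracy and treat the case $2^{-n}>\omega/16$ as before. In the other case $k'\le n$. Execute the procedure once using Claim 5.4, walk from $w$ to the output $u$, and then keep $\mathrm{Neigh}(r)=\{r\}$, with a record that marks completion. Before the final walk the error stays within $\varepsilon/8$ of $\mathrm{err}(w)$. During it only errors of $u$ can be damaged, and these have probability at most $\varepsilon/8$. The error therefore never rises by more than $\varepsilon/4$. ■

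**Proposition 5.2** *If the running time of the mutation algorithm is unrestricted, while all other resources remain polynomial, then Theorem 5.1 holds with setback $\varepsilon$ from every starting point.*

**Proof** Follow the proof with $\delta=\varepsilon$, so that the working error parameter becomes $\eta$. Only Claim 5.2 needs $\eta$ to be constant, and we replace it as follows.

Let $\gamma=\eta/16$. Choose short probes greedily, in a fixed order, within distance $2\gamma$ of $u$. Each must differ from $h_u$ on a set of probability at least $\gamma/2$ on which none of its predecessors does. There are at most $2/\gamma$ of them, and they can be recomputed whenever needed.

If $\mathrm{err}(u)>2\gamma$, a simple segment from $u$ to a vector for $f$ passes a function at distance between $\gamma$ and $2\gamma$ from $u$. This function differs from $h_u$ only at errors of $u$. By maximality, the probes between them differ from $h_u$ on a part of these errors having probability more than $\gamma/2$. Some probe therefore has $\mathrm{dam}(p,u)\ge\gamma^2/4$. So (4) holds with $\alpha=\gamma^2/12$, and the conditions involving $k$ are not needed. ■

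If setbacks are not restricted, nothing special is required of the distribution.

**Theorem 5.2** *Threshold functions are evolvable for their natural representation over every polynomial time samplable distribution $D$. The same holds for arbitrary $D$ if the mutation algorithm is given unlabelled samples, or polynomial advice depending only on $D$, $n$ and $\varepsilon$.*

**Proof** If $n=1$ or $\varepsilon\le2^{-n^3}$, let the neighborhood contain $r$ and all short vectors. Take $t=\varepsilon/4$, with differences of scores accurate to $t/2$. While performance is at most $1-3t/2$ it rises by at least $t/2$ per generation. Thereafter it never falls below $1-3t$.

Otherwise, records of length $\mathrm{poly}(n)$ suffice for Claim 5.3(a). Points of large probability may now prevent walking, so we make comparisons differently. Take $s=t=1$. By Definition 3.2 the survivor is then drawn from the variants that are correct on their single test point, or from all variants if none is.

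A *poll* of a strict integer vector $q$ is a generation with the following neighborhood, for a large polynomial $m$.

- Variants $r^+$ and $r^-$ represent $h_q$ and $-h_q$, and have relative probability $1$ each.
- Each of the two constant functions is represented by $m$ variants, of relative probability $m^{-2}$ each.
- The parent $r$ has relative probability $m^{-3}$.

Each new variant carries the updated record and its own serial number. One of the constants is correct with probability at least $1/2$. Hence the parent survives with probability at most $2^{-m}+1/m\le2/m$, and otherwise the computation advances.

Let $Y$ be $+1$ if $r^+$ survives, $-1$ if $r^-$ survives, and $0$ otherwise. If exactly one of $r^+,r^-$ is correct, it survives with probability at least $1-3/m$. If both or neither are correct, they are equally likely to survive. Their probabilities of being correct differ by $\mathrm{Perf}(q)$. So, whatever the history,
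$$|\mathbb E\,Y-\mathrm{Perf}(q)|\le3/m.$$
Polynomially many polls of $q$ and of the anchor $w=e_0$ therefore give a comparison.

A run executes Claim 5.3(a), and then polls the output $u$ once, with the record of $r^+$ erased. This variant survives with probability at least $1-2\,\mathrm{err}(u)-3/m$. For suitable $m$ and $\varphi$, a run thus comes to rest at error at most $\varepsilon/8$ within a polynomial number $T$ of generations, except with probability $\varepsilon/2$.

In every generation, with probability $\pi=\varepsilon/(8T)$, the mutation algorithm ignores the record and begins a new run. Otherwise it continues the recorded run, or offers only $r$ if the record is absent or unusable. Let $g\ge T+\pi^{-1}\ln(8/\varepsilon)$. Except with probability $\varepsilon/4$, some run begins, and the last one begins at least $T$ generations before the end. The total failure probability is at most $3\varepsilon/4$.

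The mutation algorithm uses $D$ only to estimate distances and the probabilities of the sets $S$. Each $S$ is defined by a quadratic inequality. By Fact 2.1 applied to monomials, there are only $2^{\mathrm{poly}(n)}$ sets of either kind. By Hoeffding's bound, one sample of polynomial size is accurate for all of them, and it can serve as the advice. ■

By treating monomials as variables, Theorem 5.2 extends at once to polynomial threshold functions of any fixed degree, represented by their coefficients.

## 6 Discussion

We have shown that an arbitrary weighted vote can evolve without the organism ever computing anything other than a weighted vote. No randomized or real-valued hypotheses are needed, and the measure of performance is unchanged. The result covers in particular the threshold functions with coefficients in $\{0,1\}$. Valiant showed that these are not evolvable over all distributions by their own representation unless NP = RP [1]. Over any samplable distribution they do evolve once the hypotheses may have integer weights.

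Two questions remain. The first is whether setback $\varepsilon$ can be achieved from every starting point with a polynomial time mutation algorithm. Propositions 5.1 and 5.2 each give up one of these requirements. What is missing is an efficient construction of probes at inverse polynomial distance.

The second concerns the simplicity of the mutations. Valiant's algorithm for conjunctions stores nothing except the current function, while ours stores a computation in digits that do not affect behavior. Proposition 4.1 shows that generations without significant gain cannot be avoided, but it does not show that such storage is necessary. It would be of interest to know whether threshold functions can evolve when the mutations depend only on the function currently computed.
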